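Claude

*Autonomous unpublished manuscript*

LETTER

# Minimax Estimation of the Instantaneous Error of Arbitrary Detectors from Noisy Unitarily Invariant Measurements

**SUMMARY** The squared error of expectation propagation (EP) can be estimated from the observations while state evolution describes the algorithm. This letter shows that the error of every detector can be estimated, without state evolution, continuity, or stability. We assume an $N$-dimensional signal of bounded power, a normalized right-unitarily invariant sensing matrix of bounded norm, and Gaussian noise of known positive variance. A detector is any measurable map with $J$ outputs. The proposed estimator reruns it at most $K$ times on perturbed data and estimates the errors of all outputs obtained from the *original* data, including their null-space components. For every fixed, sufficiently small tolerance, its worst-case failure probability has order $\min\{1,(K+1)^{-1}+N^{-1/2}\log(JN)\}$, and this order is optimal. The upper bound extends to the bounded test loss of any learning algorithm, provided that the sample distribution has a density bounded above and below with respect to a known distribution.

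***key words:*** *compressed sensing, expectation propagation, loss estimation, cross-validation, minimax lower bound*

## 1. Introduction

Expectation propagation (EP) [1], also known as orthogonal or vector approximate message-passing (AMP) [2], [3], needs the squared error of its own estimate before denoising. State evolution (SE) predicts this error in the large system limit. Oba and Takeuchi [4] observed that the prediction can miss the error realized in a finite-sized system. Following an idea for AMP [5], they constructed an observation-dependent estimator and proved its consistency via SE.

That proof covers one algorithm, a fixed iteration, and a signal with independent and identically distributed (i.i.d.) elements. An estimator is most needed when no such theory is available, for example with learned denoisers, coded signals, or very many iterations. This letter asks whether the observations reveal the realized error of an *arbitrary* detector.

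Existing estimators restrict the detector. Stein's unbiased risk estimate [6] requires weak differentiability, and its accuracy is controlled through the Jacobian [7]. For a fixed matrix, it does not see the null space [8]. The full error has been estimated for the lasso [9], convex M-estimators [10], and Lipschitz iterative algorithms [11] with Gaussian matrices, and for ridge regression with right-rotationally invariant matrices [12].

Other methods change the target. Cross-validation [13] and the coupled bootstrap [14] accept any detector, but they assess it on reduced or noisier data. Transferring the result to the original data calls for stability [15]. Even for least squares, cross-validation tracks the average error rather than the realized one [16]. In noise-free learning problems, the realized test error can be impossible to estimate [17].

Our approach replaces stability with approximate stationarity. We degrade the data by a slow random walk. The randomness of each step reveals the correlation between the signal and the detector output *after* that step. An online learner then reads the walk backward and predicts each correlation from the later ones. It makes a bounded number of mistakes, however irregular the detector is. Since the walk is nearly stationary, a mistake at the original data is not much more likely than at any other step.

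The learner uses the perceptron argument [18], in the form used for answering linear queries [19], with a random stopping time as in [20]. Probing an algorithm with added noise appears in [14], [21]. To our knowledge, their combination through stationarity is new, as are the following three results.

- Theorem 1 gives an estimator for every detector, with a finite-size bound on its failure probability, under the assumptions of Sect. 2.
- Theorem 2 gives a matching lower bound for fixed small tolerance. Consequently, the errors of $J$ arbitrary outputs can be estimated consistently with $K$ reruns if and only if $K\to\infty$ and $\log J=o(\sqrt N)$.
- Theorem 3 extends the upper bound to learning from i.i.d. samples, under a two-sided density bound with respect to a known distribution.

We write $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ for the circularly symmetric complex Gaussian distribution and $\varphi_s$ for the density of $\mathcal{CN}(\mathbf 0,s^2\mathbf I_M)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c$, $C$, and those in $O(\cdot)$ depend only on the parameter $\kappa$ below and may change from line to line. An event holds with overwhelming probability (w.o.p.) if its probability is at least $1-Ce^{-c\sqrt N}$.

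## 2. Mathematical Model

A signal $\mathbf x\in\mathbb C^N$, $N\ge2$, is observed through

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_M),\tag{1}$$

where $\mathbf A\in\mathbb C^{M\times N}$ and $\mathbf w$ are independent. The receiver knows $\mathbf y$, $\mathbf A$, and $\sigma^2$. Fix $\kappa\ge2$.

**Assumption 1:** The signal is deterministic, with $\|\mathbf x\|^2\le\kappa N$.

**Assumption 2:** $\mathbf A=\bar{\mathbf A}\mathbf V^H$, where $\bar{\mathbf A}$ is deterministic and $\mathbf V$ is a Haar unitary matrix. With $T=\mathrm{Tr}(\mathbf A\mathbf A^H)$,

$$M\le\kappa N,\qquad\|\mathbf A\|^2\le\kappa,\qquad T\ge N/\kappa,\qquad 1/\kappa\le\sigma^2\le\kappa.\tag{2}$$

Every right-unitarily invariant matrix has this form conditionally on $\mathbf A\mathbf A^H$. Thus, our upper bound also applies to random singular values and independent random signals, after adding the probability that the stated bounds fail. For i.i.d. Rayleigh fading with fixed $M/N$ and large $\kappa$, the matrix bounds in (2) fail with exponentially small probability. The case $\bar{\mathbf A}=\mathbf I_N$ contains ordinary Gaussian denoising.

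A *detector* is a measurable map from $(\mathbf y,\mathbf A)$ to $J$ vectors $\mathbf f_1,\dots,\mathbf f_J\in\mathbb C^N$. It may use a random seed, drawn afresh in each run. Its instantaneous errors are

$$v_j=N^{-1}\|\mathbf f_j-\mathbf x\|^2.\tag{3}$$

An *estimator with $K$ calls* receives $(\mathbf y,\mathbf A)$ and $\{\mathbf f_j\}$. It may run the detector on at most $K$ further inputs, chosen adaptively and at random, and it returns $\hat v_1,\dots,\hat v_J$. For a tolerance $\eta\in(0,1]$, it *fails* if

$$|\hat v_j-v_j|>\eta(1+v_j)\quad\text{for some }j.\tag{4}$$

The factor $1+v_j$ lets us admit unbounded outputs.

## 3. Error Estimation

### 3.1 Conventional Estimator

The EP estimate before denoising has the form

$$\mathbf x_{A\to B,t}(\gamma)=\mathbf x_{B\to A,t}+\gamma\mathbf A^H(\sigma^2\mathbf I_M+v_{B\to A,t}\mathbf A\mathbf A^H)^{-1}(\mathbf y-\mathbf A\mathbf x_{B\to A,t}),$$

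where $\mathbf x_{B\to A,t}$ and $v_{B\to A,t}$ come from the denoising module. The estimator in [4] is the residual $M^{-1}\|\mathbf y-\mathbf A\mathbf x_{A\to B,t}(\gamma')\|^2$ at a specially chosen $\gamma'$. It needs no calls because, by SE, the error of $\mathbf x_{B\to A,t}$ is spread evenly over the right singular vectors of $\mathbf A$. General detectors lack this property.

### 3.2 Proposed Estimator

For a sufficiently large constant $C_0=C_0(\kappa)$, let

$$\alpha=\frac{\eta}{12\sqrt\kappa},\qquad\epsilon^2=\frac{C_0\log(JN)}{\alpha^2N},\qquad K_*=\min\left\{K,\left\lfloor\frac1{\epsilon^2\sqrt N}\right\rfloor\right\}.\tag{5}$$

Draw a horizon $L$ uniformly from $\{0,\dots,K_*\}$.

*Forward pass.* Start from $(\mathbf y_0,\mathbf A_0)=(\mathbf y,\mathbf A)$. For $k=1,\dots,L$, independently draw $\boldsymbol\zeta_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ and an $N\times N$ Hermitian matrix $\mathbf G_k$ with density proportional to $\exp\{-N\,\mathrm{Tr}(\mathbf G^2)/2\}$. Compute

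$$\mathbf y_k=\mathbf y_{k-1}+\epsilon\boldsymbol\zeta_k,\qquad\mathbf A_k=\mathbf A_{k-1}e^{\mathrm i\epsilon\mathbf G_k},\tag{6}$$

$$\mathbf r_k=\frac{\mathrm iN\mathbf G_k\mathbf A_k^H\mathbf y_k+(\|\mathbf y_k\|^2-M\sigma^2)\mathbf A_k^H\boldsymbol\zeta_k}{\epsilon T}.\tag{7}$$

Run the detector on $z_k=(\mathbf y_k,\mathbf A_k)$. Let $\mathbf e_{k,j}$ be its $j$th output scaled to unit norm, with zero outputs left unchanged. Define $\mathbf e_{0,j}$ in the same way from $\mathbf f_j$. With $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}(\mathbf a^H\mathbf b)$, record $b_{k,j}=N^{-1/2}\langle\mathbf e_{k,j},\mathbf r_k\rangle$ for $k\ge1$.

*Backward pass.* Set $\mathbf a_L=\mathbf 0$. For $k=L,\dots,1$, take the first $j$ that maximizes the modulus of $\Delta=b_{k,j}-\langle\mathbf e_{k,j},\mathbf a_k\rangle$, and set

$$\mathbf a_{k-1}=\begin{cases}\mathbf a_k+\Delta\,\mathbf e_{k,j}&\text{if }|\Delta|>3\alpha,\\ \mathbf a_k&\text{otherwise.}\end{cases}\tag{8}$$

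The estimates are

$$\hat v_j=\frac{\|\mathbf f_j\|^2}N-\frac{2\langle\mathbf f_j,\mathbf a_0\rangle}{\sqrt N}+\frac{\|\mathbf y\|^2-M\sigma^2}T.\tag{9}$$

**Theorem 1:** Under Assumptions 1 and 2, for every detector and all $J\ge1$, $K\ge0$, and $\eta\in(0,1]$, the estimator (9) fails with probability at most

$$C\left\{\frac1{\eta^2(K+1)}+\frac{\log(JN)}{\eta^4\sqrt N}\right\}.\tag{10}$$

### 3.3 Proof of Theorem 1

We use four standard concentration facts [22].

- **(F1)** A $\Lambda$-Lipschitz real function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.
- **(F2)** If $\mathbf g$ is a centered Gaussian vector of dimension $O(N)$ whose covariance has norm $O(1)$, then $\mathbb P(|\|\mathbf g\|^2-\mathbb E\|\mathbf g\|^2|>t\sqrt N)\le2e^{-ct^2}$ for $0\le t\le\sqrt N$.
- **(F3)** For fixed $\mathbf a,\mathbf b$, w.o.p. $|\mathbf a^H\mathbf A^H\mathbf A\mathbf b-N^{-1}T\mathbf a^H\mathbf b|\le N^{-1/4}\|\mathbf a\|\|\mathbf b\|$. This is concentration on the sphere combined with polarization.
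- **(F4)** $\|\mathbf G_k\|\le C$ w.o.p.

The first lemma contains the stationarity argument. We state it abstractly for reuse in Sect. 5.

Let $z_k=\Phi(z_{k-1},\omega_k)$ be a Markov chain driven by i.i.d. variables $\omega_k$ independent of $z_0$. Let $\mathbf e_{k,j}$ lie in the unit ball of a real Hilbert space and be a function of $z_k$ and a fresh seed. Let $b_{k,j}$ be a function of $(z_{k-1},\omega_k,\mathbf e_{k,j})$. None of these functions depends on $k$.

**Lemma 1:** Fix a vector $\boldsymbol\theta$ with $\|\boldsymbol\theta\|^2\le\kappa$, a number $\alpha\in(0,1]$, and integers $K_*\ge0$ and $n\ge2$. Put $t_n=(\log n)^{3/4}$. Suppose that a function $S\ge0$ satisfies the following conditions.

- **(C1)** $\mathbb P(S(z_0)>t)\le Ce^{-ct^2}$ for $0\le t\le t_n$.
- **(C2)** For $k\le K_*$ and every measurable $B\subset\{S\le t_n\}$,
$$\mathbb P(z_0\in B)\le\mathbb E\big[e^{C(1+S(z_k))}1\{z_k\in B\}\big].$$
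- **(C3)** With probability at least $1-C/n$, for all $1\le k\le K_*$ and all $j$,
$$|b_{k,j}-\langle\mathbf e_{k,j},\boldsymbol\theta\rangle|\le\alpha,\qquad S(z_k)\le S(z_0)+C.$$

Then the recursion (8), with an independent uniform horizon $L\in\{0,\dots,K_*\}$, satisfies

$$\mathbb P\Big(\max_j|\langle\mathbf e_{0,j},\mathbf a_0-\boldsymbol\theta\rangle|>4\alpha\Big)\le\frac C{\alpha^2(K_*+1)}+\frac C{\sqrt n}.\tag{11}$$

*Proof:* First run (8) with horizon $K_*$. Let $I_k$ indicate a mistake at time $k$, meaning $\max_j|\langle\mathbf e_{k,j},\mathbf a_k-\boldsymbol\theta\rangle|>4\alpha$. On the event in (C3), every mistake at a time $k\ge1$ causes an update. Every update has $|\Delta-\langle\mathbf e_{k,j},\boldsymbol\theta-\mathbf a_k\rangle|\le\alpha$, so that

$$\|\boldsymbol\theta-\mathbf a_{k-1}\|^2\le\|\boldsymbol\theta-\mathbf a_k\|^2-\Delta^2+2\alpha|\Delta|\le\|\boldsymbol\theta-\mathbf a_k\|^2-3\alpha^2.$$

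Hence, on that event,

$$\sum_{k=0}^{K_*}I_k\le1+\frac\kappa{3\alpha^2}.\tag{12}$$

Let $g_l(z)$ be the probability of a mistake at time zero when the chain starts at $z$ and the horizon is $l$. The vector $\mathbf a_k$ uses only steps $k+1,\dots,K_*$. Time homogeneity therefore gives $\mathbb E[I_k|z_k]=g_{K_*-k}(z_k)$. The left-hand side of (11) is the average of $\mathbb E[g_{K_*-k}(z_0)]$ over $k$. By (C2), it is at most

$$\mathbb P(S(z_0)>t_n)+\frac1{K_*+1}\,\mathbb E\sum_{k=0}^{K_*}I_k\,e^{C(1+\min\{S(z_k),t_n\})}.$$

The first term is $O(1/n)$ by (C1). The complement of the event in (C3) contributes at most $Ce^{Ct_n}/n=O(n^{-1/2})$. On that event, every exponential weight is at most $Ce^{C\min\{S(z_0),t_n\}}$, whose expectation is bounded by (C1). Applying (12) proves (11). $\square$

We return to (6) and verify these conditions with $n=N$ and $\boldsymbol\theta=\mathbf x/\sqrt N$. For $z=(\mathbf y,\mathbf A)$, put $\mathbf w=\mathbf y-\mathbf A\mathbf x$ and

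$$S(z)=\frac{\big|\|\mathbf w\|^2-\sigma^2M\big|+\big|\|\mathbf A^H\mathbf w\|^2-\sigma^2T\big|+|\mathbf w^H\mathbf A\mathbf x|}{\sqrt N}.\tag{13}$$

Condition (C1) follows from (F1) and (F2).

We may assume $\log(JN)\le c_0\alpha^4\sqrt N$ for a small constant $c_0$, since otherwise (10) exceeds one for large $C$. Then $N$ and $\alpha N^{1/8}$ exceed any required constant, and

$$\epsilon\le N^{-1/4},\qquad K_*\epsilon^2\le N^{-1/2},\qquad K_*\le\sqrt N.$$

Let $\mathbf Q_k=e^{\mathrm i\epsilon\mathbf G_1}\cdots e^{\mathrm i\epsilon\mathbf G_k}$ and $\mathbf x_k=\mathbf Q_k^H\mathbf x$. Then

$$\mathbf y_k=\mathbf A_k\mathbf x_k+\mathbf w_k,\qquad\mathbf w_k\sim\mathcal{CN}(\mathbf 0,(\sigma^2+k\epsilon^2)\mathbf I_M).\tag{14}$$

By unitary invariance, $\mathbf A_k$ has the law of $\mathbf A$, and $\mathbf A_k$, $\mathbf Q_k$, and $\mathbf w_k$ are independent.

Write $\mathbf x=\|\mathbf x\|\hat{\mathbf x}$ with a unit vector $\hat{\mathbf x}$, and put $\rho_k=\hat{\mathbf x}^H\mathbf Q_k^H\hat{\mathbf x}$. By symmetry, $\mathbb E[e^{\mathrm i\epsilon\mathbf G}]$ is the identity times $N^{-1}\mathbb E\,\mathrm{Tr}\cos(\epsilon\mathbf G)\in[1-\epsilon^2/2,1]$. Thus, $|1-\mathbb E\rho_k|\le k\epsilon^2/2$. Moreover, $\rho_k$ is an $\epsilon\sqrt{k/N}$-Lipschitz function of the standard Gaussian vector $\sqrt N(\mathbf G_1,\dots,\mathbf G_k)$. By (F1), w.o.p. for all $k\le K_*$,

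$$|1-\rho_k|\le2N^{-1/2},\qquad\|\mathbf x_k-\mathbf x\|=\|\mathbf Q_k\mathbf x-\mathbf x\|=O(N^{1/4}).\tag{15}$$

The next lemma shows that (7) acts as a fresh observation of the whole signal.

**Lemma 2:** Consider (1) with a noise variance $s^2\in[\sigma^2,\sigma^2+N^{-1/2}]$. Let $(\mathbf y',\mathbf A',\mathbf r)$ result from one step of (6) and (7). Let $\mathbf e_1,\dots,\mathbf e_J$ have norm at most one and depend only on $(\mathbf y',\mathbf A')$ and an independent seed. Then

$$\mathbb P\Big(\max_j|\langle\mathbf e_j,\mathbf r-\mathbf x\rangle|>\tfrac12\alpha\sqrt N\Big)\le Ce^{-c\sqrt N}+2Je^{-c\alpha^2\epsilon^2N}.\tag{16}$$

The constants do not depend on $C_0$.

*Proof:* Put $\mathbf w'=\mathbf y'-\mathbf A'\mathbf x$, $\mathbf u=\mathbf A'^H\mathbf w'$, and

$$\mathbf d=\mathbf w'-\mathbf w=\epsilon\boldsymbol\zeta-\mathbf A'(\mathbf I-e^{-\mathrm i\epsilon\mathbf G})\mathbf x,\qquad\mathbf d_1=\epsilon(\boldsymbol\zeta-\mathrm i\mathbf A'\mathbf G\mathbf x).$$

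The variables $\mathbf A'$, $\mathbf G$, and $\boldsymbol\zeta$ are independent. Given them, $\mathbf y'$ has density

$$\varphi_s(\mathbf w'-\mathbf d)=\varphi_s(\mathbf w')\exp\{(2\langle\mathbf w',\mathbf d\rangle-\|\mathbf d\|^2)/s^2\}.\tag{17}$$

We first collect estimates that hold w.o.p. By (F4), both $\mathbf d_1$ and $\epsilon(\boldsymbol\zeta-\mathrm i\mathbf A\mathbf G\mathbf x)$ are within $O(\epsilon^2\sqrt N)$ of $\mathbf d$. Since $\mathbb E[\mathbf G\mathbf x\mathbf x^H\mathbf G]=N^{-1}\|\mathbf x\|^2\mathbf I$, (F2) gives

$$\|\mathbf d\|^2=\epsilon^2(M+T\|\mathbf x\|^2/N)+O(\epsilon^2N^{3/4}).\tag{18}$$

The vector $\mathbf w$ is independent of $\mathbf d-\mathbf d_1$. Using $\mathbf w'=\mathbf w+\mathbf d$, we obtain

$$\langle\mathbf w',\mathbf d-\mathbf d_1\rangle=O(\epsilon^2N^{3/4}).\tag{19}$$

Finally, $\mathbf w'-\mathbf w$ and $\mathbf A'\mathbf x-\mathbf A\mathbf x$ have norm $O(N^{1/4})$, and $\mathbf A'\mathbf A'^H=\mathbf A\mathbf A^H$. Applying (F1) and (F2) to $\mathbf w$ shows that

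$$\|\mathbf w'\|^2-s^2M,\quad\|\mathbf u\|^2-s^2T,\quad\mathbf u^H\mathbf x,\quad\mathbf u^H\mathbf A'^H\mathbf A'\mathbf x\quad\text{are all }O(N^{3/4}).\tag{20}$$

Now fix $(\mathbf y',\mathbf A')$ satisfying (20). The linear part of the exponent in (17) is

$$\ell=\frac{2\langle\mathbf w',\mathbf d_1\rangle}{s^2}=\frac{2\epsilon\langle\mathbf w',\boldsymbol\zeta\rangle}{s^2}+\mathrm{Tr}(\mathbf B\mathbf G),\qquad\mathbf B=\frac{\mathrm i\epsilon}{s^2}(\mathbf u\mathbf x^H-\mathbf x\mathbf u^H).$$

Averaging over the unconditional law of $(\mathbf G,\boldsymbol\zeta)$ gives

$$\begin{aligned}\psi:=\log\mathbb E[e^\ell]&=\frac{\epsilon^2}{s^4}\left\{\|\mathbf w'\|^2+\frac{\|\mathbf u\|^2\|\mathbf x\|^2-\mathrm{Re}[(\mathbf u^H\mathbf x)^2]}N\right\}\\&=\frac{\epsilon^2}{s^2}\left(M+\frac{T\|\mathbf x\|^2}N\right)+O(\epsilon^2N^{3/4}).\end{aligned}$$

Consequently, wherever (18)–(20) hold,

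$$\varphi_s(\mathbf w'-\mathbf d)\le e^{C\epsilon^2N^{3/4}}\varphi_s(\mathbf w')\,e^{\ell-\psi}.\tag{21}$$

The factor $e^{\ell-\psi}$ shifts the means of $\mathbf G$ and $\boldsymbol\zeta$ to $\mathbf B/N$ and $\epsilon\mathbf w'/s^2$, and preserves their covariances. Under the shifted law, $\mathbf r$ is Gaussian with mean

$$\frac{(\mathbf u^H\mathbf A'^H\mathbf y')\,\mathbf x+(\mathbf w'^H\mathbf y'-M\sigma^2)\,\mathbf u}{s^2T}.$$

Substituting $\mathbf y'=\mathbf A'\mathbf x+\mathbf w'$ and using (20), we find that this mean is within $O(N^{1/4})$ of $\mathbf x$. Given the seed, the vectors $\mathbf e_j$ are fixed. Since $\|\mathbf y'\|^2=O(N)$, each $\langle\mathbf e_j,\mathbf r\rangle$ has variance $O(\epsilon^{-2})$. Thus, the event in (16) has shifted probability at most $2Je^{-c\alpha^2\epsilon^2N}$.

Integrate (21) over this event, using $\int\varphi_s(\mathbf w')d\mathbf y'=1$. The factor $e^{C\epsilon^2N^{3/4}}$ is absorbed because $\alpha^2N^{1/4}$ is large. Adding the probability that (18)–(20) fail proves (16). $\square$

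The last lemma establishes (C2).

**Lemma 3:** Let $p_k(\mathbf y|\mathbf A)$ be the density of $\mathbf y_k$ given $\mathbf A_k=\mathbf A$. If $k\le K_*$ and $S=S(\mathbf y,\mathbf A)\le t_N$, then

$$p_k(\mathbf y|\mathbf A)\ge e^{-C(1+S)}p_0(\mathbf y|\mathbf A).$$

*Proof:* We begin with a spherical integral. Let $\boldsymbol\xi$ be uniform on the unit sphere of $\mathbb C^m$, let $\mathbf D\succeq\mathbf 0$, and put $\lambda=\|\mathbf b\|^2/m$. We claim that

$$\log\mathbb E\,e^{2\langle\mathbf b,\boldsymbol\xi\rangle-\boldsymbol\xi^H\mathbf D\boldsymbol\xi}\ge\lambda-\frac{\lambda^2}{2m}-\frac{\mathrm{Tr}\,\mathbf D}{m-1}-\frac{(1+\lambda)\|\mathbf D\|}m.\tag{22}$$

Take $\mathbf b$ along the first axis. We have $\mathbb E|\xi_1|^{2l}=l!\,m^{-l}\chi_l$, where $\chi_l=\prod_{i=0}^{l-1}(1+i/m)^{-1}\ge e^{-l(l-1)/(2m)}$. Let $Y$ be Poisson with mean $\lambda$. Series expansion and Jensen's inequality give

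$$\mathbb E\,e^{2\langle\mathbf b,\boldsymbol\xi\rangle}=e^\lambda\mathbb E\chi_Y\ge e^{\lambda-\lambda^2/(2m)}.$$

Under the law tilted by $e^{2\langle\mathbf b,\boldsymbol\xi\rangle}$, the mean of $|\xi_1|^2$ is

$$\frac{\mathbb E[\chi_Y(Y+1)/(m+Y)]}{\mathbb E\chi_Y}\le\frac{1+\lambda}m,$$

because $\chi_l$ is nonincreasing. The other coordinates remain unitarily invariant. The tilted mean of $\boldsymbol\xi^H\mathbf D\boldsymbol\xi$ is therefore at most $\mathrm{Tr}\,\mathbf D/(m-1)+(1+\lambda)\|\mathbf D\|/m$. A second use of Jensen's inequality proves (22).

Put $\tau=k\epsilon^2\le N^{-1/2}$ and $s^2=\sigma^2+\tau$. The law of $\mathbf Q_k$ is invariant under unitary conjugation. Hence, $\mathbf x_k=\rho_k\mathbf x+\nu\boldsymbol\xi$, where $\nu^2=(1-|\rho_k|^2)\|\mathbf x\|^2$ and $\boldsymbol\xi$ is uniform on the unit sphere of $\hat{\mathbf x}^\perp$, independently of $\rho_k$. By (14),

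$$p_k(\mathbf y|\mathbf A)=\mathbb E\,\varphi_s(\tilde{\mathbf w}-\nu\mathbf A\boldsymbol\xi),\qquad\tilde{\mathbf w}=\mathbf w+(1-\rho_k)\mathbf A\mathbf x.$$

Restrict the expectation to $|1-\rho_k|\le2N^{-1/2}$, which has probability at least $1/2$. There, $\nu^2=O(\sqrt N)$, $\|\tilde{\mathbf w}-\mathbf w\|=O(1)$, and $\|\tilde{\mathbf w}\|^2\le\|\mathbf w\|^2+C(1+S)$. Consequently,

$$\log\frac{\varphi_s(\tilde{\mathbf w})}{\varphi_\sigma(\mathbf w)}\ge-\frac{M\tau}{\sigma^2}+\frac{\tau(\sigma^2M-S\sqrt N)}{\sigma^2s^2}-C(1+S)\ge-C(1+S).\tag{23}$$

Let $\mathbf P$ project onto $\hat{\mathbf x}^\perp$. The ratio $\mathbb E_{\boldsymbol\xi}\varphi_s(\tilde{\mathbf w}-\nu\mathbf A\boldsymbol\xi)/\varphi_s(\tilde{\mathbf w})$ is the integral in (22) with

$$m=N-1,\qquad\mathbf b=\nu\mathbf P\mathbf A^H\tilde{\mathbf w}/s^2,\qquad\mathbf D=\nu^2\mathbf P\mathbf A^H\mathbf A\mathbf P/s^2.$$

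Both $\lambda$ and $\|\mathbf D\|$ are $O(\sqrt N)$, and $\mathrm{Tr}\,\mathbf D\le\nu^2T/s^2$. By (13),

$$\|\mathbf A^H\tilde{\mathbf w}\|^2\ge s^2T-C(1+S)\sqrt N,\qquad|\mathbf x^H\mathbf A^H\tilde{\mathbf w}|\le C(1+S)\sqrt N.$$

It follows that

$$\lambda=\frac{\nu^2\|\mathbf A^H\tilde{\mathbf w}\|^2-(1-|\rho_k|^2)|\mathbf x^H\mathbf A^H\tilde{\mathbf w}|^2}{s^4m}\ge\frac{\nu^2T}{s^2m}-C(1+S).$$

The leading terms in (22) cancel, leaving at least $-C(1+S)$. Combining this with (23) proves the lemma. $\square$

*Proof of Theorem 1:* It remains to check (C3). Condition on $\mathbf Q_{k-1}$ and apply Lemma 2 to (14), with signal $\mathbf x_{k-1}$. For large $C_0$, the bound (16) is $O(N^{-2})$. By (15), replacing $\mathbf x_{k-1}$ with $\mathbf x$ adds an error $O(N^{1/4})\le\alpha\sqrt N/2$. A union bound over $k$ proves the first inequality in (C3).

For the second, put $\mathbf n=\epsilon\sum_{l\le k}\boldsymbol\zeta_l$, $\boldsymbol\delta=\mathbf Q_k\mathbf x-\mathbf x$, and $\mathbf h=\mathbf n-\mathbf A\boldsymbol\delta$. These vectors are independent of $\mathbf w$ and have norm $O(N^{1/4})$ w.o.p. Since $\mathbf y_k-\mathbf A_k\mathbf x=\mathbf w+\mathbf h$, the three quantities in (13) change by

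$$2\langle\mathbf w,\mathbf h\rangle+\|\mathbf h\|^2,\qquad2\langle\mathbf w,\mathbf A\mathbf A^H\mathbf h\rangle+\|\mathbf A^H\mathbf h\|^2,$$

$$\mathbf w^H\mathbf A\boldsymbol\delta+\mathbf n^H\mathbf A_k\mathbf x-\boldsymbol\delta^H\mathbf A^H\mathbf A\mathbf Q_k\mathbf x.$$

The terms linear in $\mathbf w$, and the term $\mathbf n^H\mathbf A_k\mathbf x$, are conditionally Gaussian with standard deviation $O(N^{1/4})$. They are $O(\sqrt N)$ w.o.p. So is the last term, by (F3), (15), and $|\boldsymbol\delta^H\mathbf Q_k\mathbf x|=|1-\rho_k|\|\mathbf x\|^2$. This proves (C3).

Lemma 1 now applies. Since $(K_*+1)^{-1}\le(K+1)^{-1}+\epsilon^2\sqrt N$, the right-hand side of (11) is bounded by (10).

Finally, (F1)–(F3) show that the last term in (9) equals $\|\mathbf x\|^2/N+O(N^{-1/4})$ w.o.p. Outside these exceptional events, for all $j$,

$$|\hat v_j-v_j|\le\frac{8\alpha\|\mathbf f_j\|}{\sqrt N}+\alpha\le8\alpha(\sqrt{v_j}+\sqrt\kappa)+\alpha\le\eta(1+v_j).\qquad\square$$

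**Remark 1:** Let the outputs be the first $J$ iterates of EP, with any measurable denoisers, damping, and variance rule. If $\log J=o(\sqrt N)$ and $K\to\infty$ arbitrarily slowly, we can let $\eta\to0$ slowly to obtain $\max_j|\hat v_j-v_j|/(1+v_j)\to0$ in probability. This holds whether or not SE is valid or the errors concentrate. Whenever the estimator succeeds, the iterate minimizing $\hat v_j$ has error at most $\{(1+\eta)\min_jv_j+2\eta\}/(1-\eta)$, for $\eta<1$.

## 4. Converse

Both terms in (10) are necessary. The first is the cost of knowing the detector only through calls. The second remains even if the detector is completely known.

**Theorem 2:** There are positive $\eta_0$, $c$, and $N_0$, depending only on $\kappa$, for which the following statements hold under Assumption 2 whenever $N\ge N_0$, $\eta\le\eta_0$, and $J\ge1$.

(a) Every estimator with $K$ calls fails with probability at least $1/\{32(K+1)\}$ for some deterministic detector and some signal satisfying Assumption 1.

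(b) There is a deterministic detector for which every estimator, even one designed for this detector, fails with probability at least $c\min\{1,N^{-1/2}\log(JN)\}$ for some signal satisfying Assumption 1.

*Proof:* Let $d\in(0,1]$ be a small constant and put $\eta_0=d/4$. Success requires $\hat v_j\le\eta$ when $v_j=0$, and $\hat v_j>\eta$ when $v_j>d$.

In both parts, we draw $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$, which satisfies Assumption 1 w.o.p. Its posterior given $z=(\mathbf y,\mathbf A)$ is Gaussian, with mean $\boldsymbol\mu(z)$ and covariance

$$\boldsymbol\Sigma(z)=(\mathbf I+\sigma^{-2}\mathbf A^H\mathbf A)^{-1}\succeq(1+\kappa^2)^{-1}\mathbf I.$$

For an independent $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$, put $\mathbf x'(z)=\boldsymbol\mu(z)+\boldsymbol\Sigma(z)^{1/2}\mathbf g$. Then $(z,\mathbf x')$ and $(z,\mathbf x)$ have the same law. By (F2), $\|\mathbf x'-\mathbf x\|^2>dN$ w.o.p. for small $d$.

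*Part (a).* It suffices to use one output, repeated $J$ times. Partition the input space into dyadic cubes of side $2^{-l}$. Label the cubes independently as *true*, *decoy*, or *empty*, with probabilities $p$, $p$, and $1-2p$, where $p=1/\{16(K+1)\}$. On these cubes, the detector returns $\mathbf x$, $\mathbf x'(z)$, or $\mathbf 0$, respectively. It is deterministic once $\mathbf x$, $\mathbf g$, and the labels are fixed.

Condition on the observed input lying in a nonempty cube. Consider a simulated run of the estimator in which every call at a different input is answered by zero. Its output has the same law under the two nonempty labels. It therefore fails with probability at least $1/2-o(1)$ as $N\to\infty$.

The real run agrees with the simulated run except in two cases. A simulated call may fall in another nonempty cube, which has probability at most $2pK\le1/8$. Or a call at a different input may fall in the original cube. The latter probability vanishes as $l\to\infty$, because the law of the simulated run does not depend on $l$.

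For large $N$ and then large $l$, the estimator thus fails, with Assumption 1 satisfied, with conditional probability at least $1/4$. The unconditional probability is at least $p/2$. Some admissible realization of the signal and detector attains this bound.

*Part (b).* We use a list decoder for a random code whose rate is within the dispersion window of [23]. Let $p(\mathbf y)$ be the density of $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I+\mathbf A\mathbf A^H)$. Define

$$\iota(\mathbf c)=\log\frac{\varphi_\sigma(\mathbf y-\mathbf A\mathbf c)}{p(\mathbf y)},\qquad\iota=\iota(\mathbf x),\qquad\iota'=\iota(\mathbf x').$$

The mean of $\iota$ is $I_0=\log\det(\mathbf I+\sigma^{-2}\mathbf A\mathbf A^H)\in[cN,CN]$. Since $\iota-I_0$ is a difference of two gamma variables of variance $M$, its variance is at most $4M$. Put

$$W=\mathbb P(\iota'\le\iota\,|\,\mathbf x,z),\qquad\Gamma=\mathbb E[e^{\iota-\iota'}1\{\iota'>\iota\}\,|\,\mathbf x,z].$$

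Given $z$, the variables $\iota$ and $\iota'$ are i.i.d. and atomless. Hence, $W$ is uniform on $(0,1)$.

To bound $\Gamma$, let $\mathbf w'=\mathbf y-\mathbf A\mathbf x'$ and $\mathbf R=\sigma^2\mathbf A\mathbf A^H(\sigma^2\mathbf I+\mathbf A\mathbf A^H)^{-1}$, the posterior covariance of $\mathbf w$. Given $\mathbf A$, the vectors $\mathbf w-\mathbf w'$ and $\mathbf w+\mathbf w'$ are independent Gaussians. Their covariances are $2\mathbf R$ and $4\sigma^2\mathbf I-2\mathbf R\succeq2\sigma^2\mathbf I$. Furthermore,

$$\sigma^2(\iota'-\iota)=\langle\mathbf w-\mathbf w',\mathbf w+\mathbf w'\rangle.$$

Since $\mathrm{Tr}\,\mathbf R\ge cN$, w.o.p. the conditional variance of $\iota'-\iota$ given $\mathbf w-\mathbf w'$ is at least $cN$. Thus, $\mathbb E\Gamma\le\mathbb Ee^{-|\iota'-\iota|}\le C/\sqrt N$. By the Chebyshev and Markov inequalities, for a constant $C_1$, the event

$$|\iota-I_0|\le4\sqrt M,\qquad W\ge1/4,\qquad\Gamma\le C_1/\sqrt N\tag{24}$$

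has probability at least $1/4$.

Form a codebook from $\mathbf x$ and $m$ further independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors, in random order. The detector lists the $J$ most likely codewords, with repetitions if $m+1<J$. The posterior has density $e^{\iota(\cdot)}$ with respect to the Gaussian prior. Hence, each competing codeword $\mathbf c$ satisfies, given $(\mathbf x,z)$,

$$\mathbb P(\iota(\mathbf c)>\iota)=e^{-\iota}\Gamma,\qquad\mathbb E\big[e^{\iota(\mathbf c)-\iota}1\{\iota(\mathbf c)\le\iota\}\big]=e^{-\iota}W.$$

Suppose that (24) holds and

$$64e^\iota\le m\le64e^{\iota+h},\qquad h=\min\left\{\log\frac{J\sqrt N}{256C_1},\sqrt N\right\}.\tag{25}$$

The expected number of codewords more likely than $\mathbf x$ is at most $J/4$. Thus, $\mathbf x$ is listed with probability at least $3/4$. The sum of $e^{\iota(\mathbf c)-\iota}1\{\iota(\mathbf c)\le\iota\}$ over competitors has mean at least 16 and variance at most its mean. It exceeds one with probability at least $3/4$. Therefore, the event

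$$\mathcal U=\{\mathbf x\text{ is listed and has posterior probability at most }1/2\text{ within the codebook}\}$$

has conditional probability at least $1/2$.

As $\iota$ ranges over the interval in (24), only $O(\sqrt N)$ powers of two can satisfy (25). For each such $\iota$, at least $h$ of them do, when $N$ is large. Averaging over these powers yields a deterministic $m\le e^{CN}$ with

$$\mathbb P(\mathcal U)\ge ch/\sqrt N\ge c\min\{1,N^{-1/2}\log(JN)\}.\tag{26}$$

A volume bound shows that some competitor lies within distance $\sqrt{dN}$ of $\mathbf x$ with probability at most $m(ed)^N\le e^{-N}$, for small $d$. Let $\mathcal B$ be the event that this happens or Assumption 1 fails. Outside $\mathcal B$, a successful estimator identifies which listed codeword, if any, was sent.

Given $z$ and the codebook, let $q$ be the total posterior mass of listed codewords whose individual masses are at most $1/2$. Naming one of them is wrong with probability at least $1/2$. Any other answer is wrong with probability at least $q$. Every answer is therefore wrong with probability at least $q/2$.

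Since $\mathbb Eq=\mathbb P(\mathcal U)$ and $\mathbb P(\mathcal B)\le Ce^{-c\sqrt N}$, some fixed codebook satisfies $\mathbb E[q/2-1_{\mathcal B}\mid\text{codebook}]\ge\mathbb P(\mathcal U)/4$. This choice does not depend on the estimator. For its list decoder, every estimator fails with at least this probability at some admissible codeword. Using (26) completes the proof. $\square$

**Corollary 1:** Under Assumptions 1 and 2, fix $\eta\le\eta_0$ and let $N\ge N_0$. Up to factors depending only on $\kappa$ and $\eta$,

$$\inf_{\text{estimators with }K\text{ calls}}\ \sup_{\mathbf x,\ \text{detector}}\mathbb P(\text{failure})\asymp\min\left\{1,\ \frac1{K+1}+\frac{\log(JN)}{\sqrt N}\right\}.$$

In particular, this probability tends to zero as $N\to\infty$ if and only if $K\to\infty$ and $\log J=o(\sqrt N)$.

**Remark 2:** The bounds match in $N$, $J$, and $K$. We do not claim that the powers of $\eta$ in (10) are optimal. The constants have not been optimized, and no claim is made about numerical accuracy at a few hundred antennas.

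## 5. Independent Observations

Lemma 1 does not require a linear model. Let $Z_1,\dots,Z_n$ be i.i.d. samples from an unknown distribution $P$. A learning algorithm maps them measurably, possibly at random, to $J$ fitted models. Let $\ell_j(\cdot)\in[0,1]$ be the loss of the $j$th model at a test point. Its realized test error is $R_j=\int\ell_j\,dP$.

**Theorem 3:** Suppose that $1/\kappa\le dP/dQ\le\kappa$ for a known distribution $Q$. For all $n\ge2$, $J\ge1$, $K\ge0$, and $\eta\in(0,1]$, there is an estimator with $K$ calls, using $Q$ but no further samples from $P$, such that for every learning algorithm,

$$\mathbb P\Big(\max_j|\hat R_j-R_j|>\eta\Big)\le C\left\{\frac1{\eta^2(K+1)}+\frac{\log(Jn)}{\eta^4\sqrt n}\right\}.$$

*Proof:* Use the Hilbert space $L^2(Q)$ and the target $\boldsymbol\theta=dP/dQ$. Then $\|\boldsymbol\theta\|^2\le\kappa$ and $R_j=\langle\ell_j,\boldsymbol\theta\rangle$. Put

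$$\alpha=\frac\eta4,\qquad p=\frac{8\log(Jn)}{\alpha^2n},\qquad K_*=\min\left\{K,\left\lfloor\frac1{p\sqrt n}\right\rfloor\right\}.$$

As before, we may assume $\log(Jn)\le c_0\alpha^4\sqrt n$. Then $p\le1$, $n^{-1/2}\le\alpha/2$, and $K_*\le\sqrt n$.

Let $z_0$ be the data set. In each step, replace every sample independently with probability $p$ by a fresh sample from $Q$. Let $\mathbf e_{k,j}$ be the loss function of the $j$th model trained on $z_k$. Let $b_{k,j}$ be its average over the samples removed in step $k$, or zero if none were removed. Run (8) and return $\hat R_j=\langle\ell_j,\mathbf a_0\rangle$.

The samples in $z_k$ are i.i.d. from $P_k=(1-\tau_k)P+\tau_kQ$, where $\tau_k=1-(1-p)^k\le n^{-1/2}$. Put $q=dQ/dP$ and $S=n^{-1/2}|\sum_i\{q(Z_i)-1\}|$. Hoeffding's inequality gives (C1). Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,

$$\frac{dP_k^{\otimes n}}{dP^{\otimes n}}=\prod_i\big[1+\tau_k\{q(Z_i)-1\}\big]\ge e^{-S-\kappa^2},$$

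which gives (C2).

Given the positions replaced in step $k$, the removed samples are i.i.d. from $P_{k-1}$ and independent of $z_k$. There are at least $pn/2$ of them, except with probability $e^{-pn/8}\le n^{-2}$. By Hoeffding's inequality, all $b_{k,j}$ are then within $\alpha/2$ of their means, except with probability $2Je^{-\alpha^2pn/4}\le2n^{-2}$. Replacing $P_{k-1}$ with $P$ changes these means by at most $\alpha/2$.

Finally, at most $2\sqrt n$ positions are ever replaced, except with probability $e^{-\sqrt n/3}$. In that case, $S(z_k)\le S(z_0)+2\kappa$ for all $k$. A union bound proves (C3), and Lemma 1 gives the result. $\square$

**Remark 3:** Theorem 3 covers binary classification, including one-bit sensing, whenever the feature distribution is known and both conditional label probabilities are bounded away from zero. One takes $Q$ to assign uniformly random labels. The bound depends neither on the dimension nor on the complexity of the models. Randomly labeled samples were used in [24] to bound the test error of a model trained together with them. Theorem 3 instead gives a two-sided estimate for the model trained on the untouched data.
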